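\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\gra}{gra}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The maximum theorem under fibrewise pseudo-continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the maximum theorem of Morgan, Scalzo and Cotrina to objectives that also depend on a type, with no assumption on how the values of different types compare, and we strengthen its conclusion. If the space of types is perfectly normal and the parameter space is connected and separable, then the value function becomes jointly continuous after a strictly increasing change of scale for each type. Local compactness is not needed. We also prove that a metrizable parameter space has this property if, and only if, it is separable and either connected or locally compact. This determines the metrizable spaces on which Levin's theorem on jointly continuous utilities holds for complete preferences.
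\end{abstract}

\section{Introduction}

Pseudo-continuity is an ordinal substitute for continuity, due to Morgan and Scalzo. They proved in \cite{MS} that it is enough for the upper hemicontinuity of the argmax correspondence in Berge's maximum theorem \cite{Berge}. Cotrina \cite[Theorem 3.4]{Cotrina} completed their result by showing that the value function is pseudo-continuous as well. He also used a representation theorem of Scalzo \cite{Scalzo} to reduce pseudo-continuous games to continuous ones.

Berge's theorem has been extended in several other directions. Walker \cite{Walker} treated preference relations that vary with the parameter, and Tian and Zhou \cite{TZ} characterized the closedness of the argmax correspondence by transfer continuity. Feinberg, Kasyanov and Voorneveld \cite{FKV}, and Feinberg and Kasyanov \cite{FK}, allowed non-compact feasible sets. Recently, Cotrina, Fierro and L\'opez \cite{CFL} studied perturbations of the data. The conclusions about the value function in \cite{FKV,FK,CFL} rest on assumptions about the numerical values of the objective.

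Pseudo-continuity still compares the values of the objective at any two parameters. This is natural when the parameter is a price vector, but not when it includes the preferences of the agent. We therefore split the parameter into a \emph{type} $b\in B$ and an ordinary parameter $x\in X$, and we only ask that strict inequalities between values of a common type be stable. We call this \emph{pseudo-continuity over $B$}. The setting of \cite{Cotrina} is the case of a single type. Our main result, Theorem \ref{main}, shows that the argmax correspondence is still upper hemicontinuous and that the value function $m$ is pseudo-continuous over $B$. Moreover, if $B$ is perfectly normal and $X$ is connected and separable, then
\[
m(b,x)=h_b(v(b,x)),
\]
where $v$ is jointly continuous and each $h_b$ is strictly increasing. For connected feasible sets and second countable $X$ and choice space, $v$ is the value function of an equivalent problem with a continuous objective.

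The difficulty lies in the joint continuity of $v$. For a single complete preference, a continuous utility exists on connected separable spaces by Eilenberg's theorem \cite{Eilenberg}, and on second countable spaces by Debreu's theorem \cite{Debreu}. For families of preferences, the general theorems of Mas-Colell \cite{MasColell}, Levin \cite{Levin} and Back \cite{Back} require local compactness; see \cite[Chapter 8]{BM}. Caterino, Ceppitelli and Maccarino \cite{CCM,CC} reached submetrizable $k_\omega$-spaces, but a metrizable $k_\omega$-space is again locally compact. O'Callaghan \cite{OC} identified perfect normality as the right assumption on $B$ for countably many alternatives. None of these results applies to a ball of $\ell^2$ with its norm topology. We prove that Eilenberg's theorem holds with parameters, and that Debreu's theorem fails with parameters on \emph{every} metrizable space that is neither connected nor locally compact. To our knowledge both facts are new.

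Section \ref{pre} contains the definitions and the known results that we use. In Section \ref{rep} we prove the representation theorem, and in Section \ref{max} the maximum theorem. Section \ref{sharp} shows that the assumptions on the spaces are necessary. Section \ref{nash} gives a consequence for generalized Nash games.

\section{Definitions and preliminary results}\label{pre}

All spaces are non-empty, and no separation axiom is assumed unless stated. A space $B$ is \emph{perfectly normal} if every open set has the form $\{\chi>0\}$ for a continuous $\chi:B\to[0,1]$. Metrizable spaces are perfectly normal. We write $r^+=\max\{r,0\}$.

A correspondence $T:S\tos Y$ has graph $\gra(T)=\{(s,y):y\in T(s)\}$. It is
\begin{itemize}
\item \emph{lower hemicontinuous} if $\{s:T(s)\cap O\neq\emptyset\}$ is open for every open $O\subset Y$;
\item \emph{upper hemicontinuous} if $\{s:T(s)\subset O\}$ is open for every open $O\subset Y$;
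\item \emph{continuous} if it has both properties.
\end{itemize}
If $T$ is lower hemicontinuous, the projection $\gra(T)\to S$ is an open map.

A function $f:G\to\R$ is \emph{pseudo-continuous} \cite{MS} if the sets $\{f<f(g)\}$ and $\{f>f(g)\}$ are open for every $g\in G$.

Now let $\pi:G\to B$ be a continuous map, with fibres $G_b=\pi^{-1}(b)$. For a subset of a product $B\times Z$, the map $\pi$ is always the first projection. Given $f:G\to\R$, we write $g\prec g'$ if $\pi(g)=\pi(g')$ and $f(g)<f(g')$, and $g\precsim g'$ if $\pi(g)=\pi(g')$ and $f(g)\le f(g')$. For $V,W\subset G$ we write $V\prec W$ if
\[
f(g)<f(g')\quad\mbox{whenever } g\in V,\ g'\in W\mbox{ and }\pi(g)=\pi(g').
\]
We say that $f$ is
\begin{itemize}
\item \emph{pseudo-continuous over $B$} if, whenever $g\prec g'$, there are open sets $V\ni g$ and $W\ni g'$ with $V\prec W$;
\item \emph{representable over $B$} if there are a continuous $u:G\to\R$ and strictly increasing functions $h_b:u(G_b)\to\R$ such that $f=h_b\circ u$ on $G_b$, for every $b\in B$.
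\end{itemize}
In the second case we say that $u$ \emph{represents} $f$. Equivalently, $u$ is continuous and orders each fibre as $f$ does. A representable function is pseudo-continuous over $B$. When $G=B\times Z$, pseudo-continuity over $B$ means that $\{(b,y,z):f(b,y)<f(b,z)\}$ is open, which is the usual continuity condition for a family of preferences \cite{Walker,Levin}.

\begin{remark}\label{point}
A pseudo-continuous function is pseudo-continuous over $B$, for any $\pi$. Indeed, let $f(g)<f(g')$. If $f$ takes a value $\lambda$ strictly between these two, use $V=\{f<\lambda\}$ and $W=\{f>\lambda\}$. Otherwise use $V=\{f<f(g')\}$ and $W=\{f>f(g)\}$. Conversely, a function that is pseudo-continuous over $B$ is pseudo-continuous on each fibre. So the two notions agree when $B$ is a point.
\end{remark}

A \emph{gap} of $S\subset\R$ is a maximal non-degenerate interval that is disjoint from $S$ and has points of $S$ on both sides. Debreu's gap lemma \cite{Debreu} states that every $S\subset\R$ admits a strictly increasing $\gamma:S\to\R$ such that all gaps of $\gamma(S)$ are open. The following consequence is well known.

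\begin{proposition}[Debreu]\label{Debreu}
Every pseudo-continuous function $f:G\to\R$ has the form $h\circ u$, with $u$ continuous and $h$ strictly increasing.
\end{proposition}
\begin{proof}
Apply the gap lemma to $f(G)$ and put $u=\gamma\circ f$, which is pseudo-continuous. Let $u(g)<\lambda$. If $u$ takes a value $r\in(u(g),\lambda]$, then $u<\lambda$ on the neighbourhood $\{u<r\}$ of $g$. Otherwise, either $u(g)=\max u$, or $(u(g),r)$ is a gap for some value $r$ of $u$. In both cases $\{u\le u(g)\}$ is open. Thus $u$ is upper semicontinuous, and lower semicontinuity is symmetric.
\end{proof}

The next result is taken from \cite{Levin}; see also \cite[Chapter 8]{BM}.

\begin{theorem}[Levin]\label{Levin}
Let $B$ be metrizable and let $Z$ be locally compact, separable and metrizable. Let $R\subset B\times Z\times Z$ be a closed set whose sections $R_b$ are reflexive and transitive. Then there is a continuous $u:B\times Z\to[0,1]$ such that $u(b,y)\le u(b,z)$ whenever $(y,z)\in R_b$, with strict inequality if in addition $(z,y)\notin R_b$.
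\end{theorem}

We need it in the following form.

\begin{corollary}\label{lc}
Let $B$ be perfectly normal, let $Z$ be locally compact, separable and metrizable, and let $G\subset B\times Z$ be closed. If $f:G\to\R$ is pseudo-continuous over $B$, then it is representable over $B$.
\end{corollary}
\begin{proof}
The set
\begin{equation}\label{R}
R=\{(b,y,z):y=z\}\cup\{(b,y,z):(b,y),(b,z)\in G,\ f(b,y)\le f(b,z)\}
\end{equation}
is closed, and its sections are reflexive and transitive. Let $(Z_i)$ be a countable base of $Z$. The complement of $R$ can be written as $\bigcup_{i,j}N_{ij}\times Z_i\times Z_j$ with $N_{ij}$ open. Choose continuous $\chi_{ij}:B\to[0,1]$ with $N_{ij}=\{\chi_{ij}>0\}$. The map $\chi=(\chi_{ij})$ sends $B$ onto a subspace $B'$ of the metrizable space $[0,1]^{\mathbb N\times\mathbb N}$.

Let $R'$ be the complement in $B'\times Z\times Z$ of $\bigcup_{i,j}\{t\in B':t_{ij}>0\}\times Z_i\times Z_j$. It is closed, and $R'_{\chi(b)}=R_b$ for all $b$. If $u'$ is the function that Theorem \ref{Levin} gives for $R'$, then $u(b,z)=u'(\chi(b),z)$ represents $f$ on $G$.
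\end{proof}

We close the section with a monotone Urysohn lemma. Its proof follows Nachbin \cite{Nachbin} and the argument by which Minguzzi \cite[Proposition 5.2 and Theorem 5.3]{Minguzzi} passes from regularly to perfectly normally preordered spaces.

Let $G$ be a topological space with a preorder $\precsim$. A set $O$ is \emph{lower} if $g\precsim g'\in O$ implies $g\in O$. A function $\varphi$ is \emph{isotone} if $g\precsim g'$ implies $\varphi(g)\le\varphi(g')$. Let $\cL$ and $\cU$ be families of open sets, each containing $\emptyset$ and $G$ and closed under finite intersections and countable unions. Call $O\in\cL$ \emph{approximable} if there are sequences $P_n\in\cL$ and $Q_n\in\cU$ with
\begin{equation}\label{approx}
O=\bigcup_nP_n,\qquad P_n\cap Q_n=\emptyset,\qquad O\cup Q_n=G.
\end{equation}
Approximable members of $\cU$ are defined by exchanging the two families. Countable unions of approximable sets are approximable. So are finite intersections: given two systems as in \eqref{approx}, use the sets $P_n\cap\tilde P_k$ and $Q_n\cup\tilde Q_k$.

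\begin{lemma}\label{Urysohn}
Suppose that the members of $\cL$ are lower sets and that all members of $\cL$ and $\cU$ are approximable. Then each member of $\cU$ has the form $\{\varphi>0\}$ for a continuous isotone $\varphi:G\to[0,1]$.
\end{lemma}
\begin{proof}
Let $O\in\cL$ and $O'\in\cU$ cover $G$. Take $P_n,Q_n$ for $O$ as in \eqref{approx}, and likewise $P'_n\in\cU$, $Q'_n\in\cL$ for $O'$. Put
\[
A=\bigcup_n\Big(P_n\cap\bigcap_{k\le n}Q'_k\Big)\in\cL,\qquad
A'=\bigcup_n\Big(P'_n\cap\bigcap_{k\le n}Q_k\Big)\in\cU.
\]
The $n$-th term of $A$ misses the $k$-th term of $A'$: use $P'_k\cap Q'_k=\emptyset$ if $k\le n$, and $P_n\cap Q_n=\emptyset$ if $n\le k$. A point outside $O'$ lies in some $P_n$ and in every $Q'_k$, hence in $A$. By symmetry,
\begin{equation}\label{normal}
A\cap A'=\emptyset,\qquad O'\cup A=G=A'\cup O.
\end{equation}

Set $A_0=A'_1=\emptyset$, $A'_0=O'$ and $A_1=O$. Suppose that $r<s$ are consecutive dyadic numbers of a given order and $A'_r\cup A_s=G$. Applying \eqref{normal} to this cover, we obtain for $t=(r+s)/2$ disjoint sets $A_t\in\cL$ and $A'_t\in\cU$ with $A'_r\cup A_t=G=A'_t\cup A_s$. This defines $A_r$ and $A'_r$ for all dyadic $r\in[0,1]$. For consecutive $r<s$ we have $A_r\subset G\setminus A'_r\subset A_s$, so $\overline{A_r}\subset A_s$ for all dyadic $r<s$. As in Urysohn's lemma, the function $g\mapsto\inf\{r:g\in A_r\}$, with $\inf\emptyset=1$, is continuous. It is isotone because the $A_r$ are lower sets. It equals $0$ outside $O'$ and $1$ outside $O$.

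Finally, let $O'\in\cU$ be arbitrary, with $P'_n,Q'_n$ as above. The cover $\{Q'_n,O'\}$ gives a continuous isotone $\varphi_n:G\to[0,1]$ that vanishes outside $O'$ and equals $1$ on $P'_n$. Take $\varphi=\sum_{n\ge1}2^{-n}\varphi_n$.
\end{proof}

\section{On jointly continuous representations}\label{rep}

The following criterion imposes no compactness, metrizability or countability on the space $G$.

\begin{theorem}\label{criterion}
Let $B$ be perfectly normal, let $\pi:G\to B$ be continuous and open with connected fibres, and let $f:G\to\R$. Then $f$ is representable over $B$ if, and only if, there are sequences of open sets $V_n,W_n\subset G$ such that
\begin{enumerate}
\item[(i)] $V_n\prec W_n$ for every $n$;
\item[(ii)] whenever $g\prec g'$, there is $n$ with $g\in V_n$ and $g'\in W_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $u$ represents $f$, take the pairs $\{u<q\}$, $\{u>q\}$ with $q$ rational.

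Conversely, assume (i) and (ii), so that $f$ is pseudo-continuous over $B$. If $g\prec g'$, the sets $\{w:w\prec g'\}$ and $\{w:g\prec w\}$ are non-empty, are open in the fibre of $g$, and cover that fibre. By connectedness they meet. Thus
\begin{equation}\label{dense}
g\prec g'\quad\mbox{implies}\quad g\prec w\prec g'\ \mbox{ for some }w.
\end{equation}

For an open set $E\subset G$ put
\[
L(E)=\{g:g\prec e\mbox{ for some }e\in E\},\qquad U(E)=\{g:e\prec g\mbox{ for some }e\in E\}.
\]
The set $L(E)$ is lower. It is also open: if $g\prec e\in E$ and $(g,e)\in V_n\times W_n$, then $V_n\cap\pi^{-1}(\pi(W_n\cap E))$ is an open neighbourhood of $g$ contained in $L(E)$. In the same way $U(E)$ is open. Write $L_n=L(V_n)$ and $U_n=U(W_n)$. By (i), $L_n\cap U_n=\emptyset$.

We claim that, if $E$ is open and $g\prec e\in E$, then there are an index $n$ and an open set $N\ni\pi(g)$ such that
\begin{equation}\label{claim}
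g\in L_n,\qquad e\in U_n,\qquad \pi^{-1}(N)\subset L(E)\cup U_n.
\end{equation}
By \eqref{dense} there are points with $g\prec w\prec w'\prec e$. Choose $n$ and $k$ with $(w,w')\in V_n\times W_n$ and $(w',e)\in V_k\times W_k$. Then $g\in L_n$ and $e\in U_n$. The set
\[
N=\pi(W_n\cap V_k)\cap\pi(W_k\cap E)
\]
is open and contains $\pi(g)$. For $b\in N$, the fibre $G_b$ contains points $a\in W_n\cap V_k$ and $a'\in W_k\cap E$, and $a\prec a'$ by (i). Hence each point of $G_b$ is strictly below $a'$ or strictly above $a$, so it lies in $L(E)\cup U_n$. This proves \eqref{claim}.

Call $\pi^{-1}(N)$, with $N\subset B$ open, a \emph{cylinder}. Let $\cL$ be the smallest family that contains the cylinders and the sets $L_n$ and is closed under finite intersections and countable unions. Define $\cU$ in the same way from the cylinders and the sets $U_n$. All these sets are open, and the members of $\cL$ are lower. To apply Lemma \ref{Urysohn}, it suffices to show that the generators are approximable.

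Given an open set $N\subset B$, write $N=\{\chi>0\}$ with $\chi:B\to[0,1]$ continuous, and consider the disjoint cylinders
\[
S_k(N)=\{\chi\circ\pi>1/k\},\qquad S'_k(N)=\{\chi\circ\pi<1/k\}.
\]
We have $\bigcup_kS_k(N)=\pi^{-1}(N)$ and $\pi^{-1}(N)\cup S'_k(N)=G$. So cylinders are approximable in both families.

Next let $O=L_j$. For each $n$, let $N_n$ be the largest open subset of $B$ with $\pi^{-1}(N_n)\subset O\cup U_n$, and put
\[
P_{nk}=L_n\cap S_k(N_n)\in\cL,\qquad Q_{nk}=U_n\cup S'_k(N_n)\in\cU.
\]
Then $P_{nk}\cap Q_{nk}=\emptyset$ and $O\cup Q_{nk}=G$, and in particular $P_{nk}\subset O$. By \eqref{claim} with $E=V_j$, every point of $O$ belongs to some $L_n\cap\pi^{-1}(N_n)$, hence to some $P_{nk}$. So $L_j$ is approximable. Replacing $f$ by $-f$ and exchanging $V_n$ with $W_n$, we get the same for $U_j$.

Lemma \ref{Urysohn} now provides continuous isotone functions $\varphi_n:G\to[0,1]$ with $\{\varphi_n>0\}=U_n$. The function $u=\sum_{n\ge1}2^{-n}\varphi_n$ is continuous and isotone. If $g\prec e$, then \eqref{claim} with $E=G$ gives $n$ with $\varphi_n(g)=0<\varphi_n(e)$, so $u(g)<u(e)$. Therefore $u$ represents $f$.
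\end{proof}

As a consequence we obtain Eilenberg's theorem with parameters, and a version of it for variable domains.

\begin{corollary}\label{conn}
Let $B$ be perfectly normal, let $G\subset B\times Z$, and let $f:G\to\R$ be pseudo-continuous over $B$. Then $f$ is representable over $B$ in each of the following cases:
\begin{enumerate}
\item[(i)] $G=B\times Z$, and $Z$ is connected and separable;
\item[(ii)] $Z$ is second countable, and $\pi:G\to B$ is open with connected fibres.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Let $D\subset Z$ be countable and dense. For $d\in D$, the sets
\[
V_d=\{(b,z):f(b,z)<f(b,d)\},\qquad W_d=\{(b,z):f(b,z)>f(b,d)\}
\]
are open and $V_d\prec W_d$. If $f(b,y)<f(b,z)$, the set $\{w:f(b,y)<f(b,w)<f(b,z)\}$ is open, and it is non-empty by the argument for \eqref{dense}. It therefore contains some $d\in D$, and then $(b,y)\in V_d$ and $(b,z)\in W_d$. So Theorem \ref{criterion} applies.

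(ii) Let $(Z_i)$ be a countable base of $Z$. Let $N_{ij}$ be the union of all open sets $N\subset B$ with $(N\times Z_i)\cap G\prec(N\times Z_j)\cap G$. Since $\prec$ only compares points of a common fibre, $N_{ij}$ has this property itself. The pairs $(N_{ij}\times Z_i)\cap G$, $(N_{ij}\times Z_j)\cap G$ satisfy the conditions of Theorem \ref{criterion}.
\end{proof}

\section{On the maximum theorem}\label{max}

We first recall Theorem 3.4 of \cite{Cotrina}.

\begin{theorem}[Cotrina]\label{source}
Let $T:X\tos Y$ be a continuous correspondence with non-empty compact values between topological spaces, and let $f:X\times Y\to\R$ be pseudo-continuous. Then $x\mapsto\operatorname{argmax}_{T(x)}f(x,\cdot)$ is upper hemicontinuous, and $x\mapsto\max_{T(x)}f(x,\cdot)$ is real-valued and pseudo-continuous.
\end{theorem}

Consider now a correspondence $T:B\times X\tos Y$ and a function $f:\gra(T)\to\R$. For $s=(b,x)$ put
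\[
m(s)=\sup_{y\in T(s)}f(s,y),\qquad M(s)=\{y\in T(s):f(s,y)=m(s)\}.
\]
We call $f$ \emph{coercive on $T$} if every point of $B\times X$ has an open neighbourhood $N$ and an upper hemicontinuous $K:N\tos Y$ with the following properties, for all $s\in N$:
\begin{itemize}
\item $K(s)$ is a non-empty compact subset of $T(s)$;
\item for each $y\in T(s)\setminus K(s)$ there is $z\in K(s)$ with $f(s,y)<f(s,z)$.
\end{itemize}
If $T$ is upper hemicontinuous with non-empty compact values, every $f$ is coercive, with $K=T$. For non-compact feasible sets the natural candidates for $K$ are upper level sets of $f$, in the spirit of \cite{FKV,FK}.

Our main result is the following.

\begin{theorem}\label{main}
Let $B$, $X$ and $Y$ be topological spaces and let $T:B\times X\tos Y$ be lower hemicontinuous. Let $f:\gra(T)\to\R$ be pseudo-continuous over $B$ and coercive on $T$.
\begin{enumerate}
\item[(a)] The correspondence $M$ is upper hemicontinuous with non-empty compact values, and $m$ is real-valued and pseudo-continuous over $B$.
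\item[(b)] There are a continuous $v:B\times X\to\R$ and strictly increasing functions $h_b$ such that
\[
m(b,x)=h_b(v(b,x))\quad\mbox{for all }(b,x)\in B\times X,
\]
in each of the following cases:
\begin{enumerate}
\item[(1)] $B$ is a point;
\item[(2)] $B$ is perfectly normal, and $X$ is connected and separable;
\item[(3)] $B$ is perfectly normal, and $X$ is locally compact, separable and metrizable.
\end{enumerate}
\item[(c)] In case (2), assume also that $X$ and $Y$ are second countable and $T$ has connected values. In case (3), assume also that $Y$ is separable and metrizable and $T$ is upper hemicontinuous with compact values. Then, in all three cases, $v$ and $h_b$ can be chosen together with a continuous $u:\gra(T)\to\R$ so that
\[
f(b,x,y)=h_b(u(b,x,y))\qquad\mbox{and}\qquad v(b,x)=\max_{y\in T(b,x)}u(b,x,y).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $G=\gra(T)$. We begin with an observation. Let $A\subset T(s)$ be compact, and let $(s',z)\in G$ satisfy $(s,y)\prec(s',z)$ for all $y\in A$. Then there are open sets $N\ni s$, $V\supset A$, $N'\ni s'$ and $W\ni z$ such that
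\begin{equation}\label{tube}
(N\times V)\cap G\ \prec\ (N'\times W)\cap G.
\end{equation}
Indeed, such sets exist for each single $y\in A$. Cover $A$ by finitely many of the sets $V$, take their union, and intersect the corresponding sets $N$, $N'$ and $W$.

(a) Fix $s\in B\times X$, and take $K$ on a neighbourhood of $s$ as in the definition of coercivity. The sets $\{y\in K(s):f(s,y)\ge f(s,z)\}$, for $z\in K(s)$, form a chain of non-empty closed subsets of $K(s)$. Their intersection is non-empty and compact, and by coercivity it equals $M(s)$. In particular $m(s)\in\R$.

Let $O\supset M(s)$ be open and let $z\in M(s)$. Apply \eqref{tube} with $s'=s$ and $A=K(s)\setminus O$. For all $t$ in a neighbourhood of $s$ we have
\[
t\in N\cap N',\qquad M(t)\subset K(t)\subset O\cup V,\qquad T(t)\cap W\ne\emptyset.
\]
By \eqref{tube}, no point of $T(t)\cap V$ is a maximizer. So $M(t)\subset O$, and $M$ is upper hemicontinuous.

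Now let $s=(b,x)$ and $s'=(b,x')$ satisfy $m(s)<m(s')$. Apply \eqref{tube} with $A=M(s)$ and some $z\in M(s')$. Shrink $N$ and $N'$ so that $M(t)\subset V$ for $t\in N$ and $T(t')\cap W\neq\emptyset$ for $t'\in N'$. Suppose that $t\in N$ and $t'\in N'$ have the same type, and pick $y\in M(t)$ and $y'\in T(t')\cap W$. Then
\[
m(t)=f(t,y)<f(t',y')\le m(t').
\]
Hence $m$ is pseudo-continuous over $B$.

(b) By (a), we may apply to $m$ Proposition \ref{Debreu} in case (1), Corollary \ref{conn}(i) in case (2), and Corollary \ref{lc} in case (3).

(c) We first show that $f$ is representable over $B$. In case (1) this is Proposition \ref{Debreu}.

In case (2), the map $\pi:G\to B$ is the composition of the open maps $G\to B\times X$ and $B\times X\to B$. Its fibre $G_b$ is the graph of the lower hemicontinuous correspondence $T(b,\cdot)$. If $G_b$ were split into two disjoint non-empty open sets, their projections to $X$ would be open and would cover $X$. They would also be disjoint, because the values of $T$ are connected. As $X$ is connected, $G_b$ must be connected. So Corollary \ref{conn}(ii) applies with $Z=X\times Y$.

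In case (3), embed $Y$ in the Hilbert cube $H$. Being upper hemicontinuous with compact values, $T$ has a closed graph in $B\times X\times H$. So Corollary \ref{lc} applies with $Z=X\times H$.

Thus $f=h_b\circ u$ on $G_b$, with $u$ continuous. The maximizers of $u(s,\cdot)$ on $T(s)$ are the points of $M(s)$, so $v(s)=\max_{T(s)}u(s,\cdot)$ is well defined and $m(b,x)=h_b(v(b,x))$. Fix $s$ and $\varepsilon>0$. Since $u=v(s)$ on the compact set $\{s\}\times M(s)$, there are open sets $N\ni s$ and $V\supset M(s)$ with $|u-v(s)|<\varepsilon$ on $(N\times V)\cap G$. By (a), $M(t)\subset V$ for all $t\in N$ near $s$, and for those $t$ we get $|v(t)-v(s)|<\varepsilon$. Hence $v$ is continuous.
\end{proof}

\begin{remark}
By Remark \ref{point}, Theorem \ref{source} is part (a) with $B$ a point and $K=T$. In that setting, part (c) shows that the problem is a change of scale of one covered by Berge's original theorem. The proof of (a) is a compactness argument of the kind used in \cite{Walker,Cotrina}, and cases (1) and (3) rest on the theorems of Debreu and Levin. Case (2) is the one that needs Theorem \ref{criterion}. It allows $X$ to be any separable convex subset of a topological vector space.
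\end{remark}

\begin{remark}
Neither assumption on $f$ can be removed. If $M$ is as in (a), then $f$ is coercive, with $K=M$. Next, let $Y$ be Hausdorff and $f:B\times Y\to\R$. Take $X=Y\times Y$ and $T(b,(y,z))=\{y,z\}$, and suppose that $M$ is upper hemicontinuous. If $f(b,y)<f(b,z)$, choose disjoint open sets $V\ni y$ and $W\ni z$. For $(b',y',z')$ near $(b,y,z)$ we have $y'\in V$ and $M(b',(y',z'))\subset W$, so $f(b',y')<f(b',z')$. Hence $f$ is pseudo-continuous over $B$.
\end{remark}

\section{Equivalent conditions on the parameter space}\label{sharp}

Cases (2) and (3) of Theorem \ref{main} have unrelated proofs, and one might expect a common extension to all separable metrizable spaces. In fact they exhaust the metrizable spaces for which the conclusion holds.

\begin{theorem}\label{class}
For a metrizable space $X$ the following are equivalent:
\begin{enumerate}
\item[(i)] for every perfectly normal $B$ and all $Y$, $T$ and $f$ as in Theorem \ref{main}, the value function $m$ is representable over $B$;
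\item[(ii)] for every perfectly normal $B$, each function on $B\times X$ that is pseudo-continuous over $B$ is representable over $B$;
\item[(iii)] statement (ii) holds for $B=[0,1]$;
\item[(iv)] $X$ is separable, and it is connected or locally compact.
\end{enumerate}
\end{theorem}

The proof depends on two constructions. In both of them $d$ is a metric for $X$.

\begin{lemma}\label{ex1}
If a metrizable space $X$ is neither connected nor locally compact, then some $f:[0,1]\times X\to\R$ is pseudo-continuous over $[0,1]$ but not representable over $[0,1]$.
\end{lemma}
\begin{proof}
Let $x_0$ be a point with no compact neighbourhood. Write $X=A\cup C$ with $A$ and $C$ disjoint, non-empty and open, and $x_0\in A$. For $k\ge1$, the closed neighbourhood $A_k=\{x\in A:d(x,x_0)\le1/k\}$ is not compact, so it contains an infinite closed discrete set. By Tietze's theorem there is a continuous $\psi_k:A\to[0,\infty)$ that is unbounded on $A_k$. The sum
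\[
\Psi(t,x)=\sum_{k\ge1}(1-kt)^+\psi_k(x)
\]
is locally finite, hence continuous, on $(0,1]\times A$. Define
\[
f(t,x)=\begin{cases}
0,& x\in C,\\
-1,& x\in A,\ t=0,\\
-(1-t\psi_1(x))^+e^{-\Psi(t,x)},& x\in A,\ t>0.
\end{cases}
\]
This function is continuous on $(0,1]\times X$. At $t=0$ the only strict comparisons are between a point of $A$ and a point of $C$. They are all covered by the open sets
\[
V=\{(t,x)\in[0,1]\times A:t\psi_1(x)<1\},\qquad W=[0,1]\times C,
\]
which satisfy $V\prec W$. So $f$ is pseudo-continuous over $[0,1]$. If $0<t<1/k$, then $\Psi(t,\cdot)$ is unbounded on $A_k$, and therefore
\begin{equation}\label{sup}
\sup_{x\in A_k}f(t,x)=0.
\end{equation}

Suppose that $u$ represents $f$. Fix $c\in C$ and $\lambda$ with $u(0,x_0)<\lambda<u(0,c)$. By continuity there is $k$ such that
\[
u(t,x)<\lambda<u(t,c)\quad\mbox{for all }0\le t<1/k\mbox{ and }x\in A_k.
\]
Choose $a\in A$ with $\psi_1(a)>k$ and put $\tau=1/\psi_1(a)<1/k$. For $0<t<\tau$ we have $f(t,a)<0$. By \eqref{sup}, $f(t,a)<f(t,x)$ for some $x\in A_k$, so $u(t,a)<\lambda$. Letting $t\to\tau$ gives $u(\tau,a)\le\lambda<u(\tau,c)$. This contradicts $f(\tau,a)=0=f(\tau,c)$.
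\end{proof}

Est\'evez and Herv\'es \cite{EH} used an uncountable discrete family of balls to build, on any non-separable metric space, a continuous preference with no utility. We start from such a family too, but here each single preference must have a utility.

\begin{lemma}\label{ex2}
If a metrizable space $X$ is not separable, then some $f:[0,1]\times X\to\R$ is pseudo-continuous over $[0,1]$ but not representable over $[0,1]$.
\end{lemma}
\begin{proof}
After rescaling $d$, there is an uncountable subset of $X$ whose points have mutual distances at least $4$. Take $S\subset[0,1]$ of cardinality $\aleph_1$, and choose pairwise distinct points $y_s,z_s$ $(s\in S)$ in that subset. Put
\[
\beta_s(x)=(1-d(x,y_s))^++2(1-d(x,z_s))^+\in[0,2].
\]
Then $\beta_s(y_s)=1$ and $\beta_s(z_s)=2$, and an open ball of radius $1$ meets at most one of the sets $\{\beta_s>0\}$. For $0\le\delta\le1/4$ let
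\[
\gamma(\delta,\beta)=\begin{cases}(1-2\delta)\beta,&0\le\beta\le1,\\ 1-(3-\beta)\delta,&1\le\beta\le2.\end{cases}
\]
For $\delta>0$ this is strictly increasing in $\beta$ and smaller than $1$, while $\gamma(0,\beta)=\min\{\beta,1\}$. The function
\[
F(t,x)=\sum_{s\in S}\gamma\big(|t-s|/4,\beta_s(x)\big)
\]
is continuous and $F\le1$. Moreover, $F(t,x)=1$ exactly when $t\in S$ and $\beta_t(x)\ge1$. Define $f(t,x)=\beta_t(x)$ at those points, and $f=F$ elsewhere.

On each fibre, $F(t,x)<F(t,x')$ implies $f(t,x)<f(t,x')$. Suppose that $f(t,x)<f(t,x')$. If $F(t,x)<q<F(t,x')$ for some $q$, the open sets $\{F<q\}\prec\{F>q\}$ contain the two points. Otherwise $F(t,x)=F(t,x')=1$, so $t\in S$ and $1\le\beta_t(x)<q<\beta_t(x')$ for some $q$. For every $t'\in[0,1]$, the restriction of $f(t',\cdot)$ to $\{\beta_t>0\}$ is a strictly increasing function of $\beta_t$. Hence
\[
[0,1]\times\{0<\beta_t<q\}\ \prec\ [0,1]\times\{\beta_t>q\}.
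\]
So $f$ is pseudo-continuous over $[0,1]$.

Suppose that $u$ represents $f$. For $s\in S$ we have $u(s,y_s)<u(s,z_s)$, so there is $n\ge1$ such that
\begin{equation}\label{gap}
u(t,z_s)-u(t,y_s)>1/n\quad\mbox{whenever }|t-s|<1/n.
\end{equation}
The same $n$ works for all $s$ in an uncountable set $S'\subset S$. Let $t\in S'$ be non-isolated in $S'$. Choose $s_k\in S'\setminus\{t\}$ with $|t-s_1|<1/n$ and $|t-s_{k+1}|<|t-s_k|/2$, and put $\delta_k=|t-s_k|/4$. Then
\[
f(t,z_{s_k})=1-\delta_k<1-2\delta_{k+1}=f(t,y_{s_{k+1}})<1=f(t,y_t).
\]
Together with \eqref{gap}, this gives $u(t,y_{s_k})+1/n<u(t,y_{s_{k+1}})<u(t,y_t)$ for every $k$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
By Theorem \ref{main}(b), (iv) implies (i). Taking $Y$ to be a point shows that (i) implies (ii), and (iii) is a special case of (ii). Lemmas \ref{ex1} and \ref{ex2} show that (iii) implies (iv).
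\end{proof}

\begin{remark}
Perfect normality is necessary as well, for the same reason as in \cite{OC}. Let $\psi:X\to\R$ be continuous with $\psi(x)<\psi(x')$ for some $x,x'$, and let $N\subset B$ be open. The function $\mathbf 1_N(b)\psi(\cdot)$ is pseudo-continuous over $B$. If $u$ represents it, then $u(\cdot,x')-u(\cdot,x)$ is continuous, positive on $N$ and zero elsewhere.

The connectedness of the values of $T$ cannot be omitted from Theorem \ref{main}(c). To see this, take $X=\ell^2$ and $T\equiv Y=\{0,1\}$, and apply Lemma \ref{ex1} to $X\times Y$.
\end{remark}

\begin{remark}
On a separable metrizable space every closed complete preorder has a utility \cite{Debreu}. So Theorem \ref{class} says that, among metrizable spaces $Z$, Theorem \ref{Levin} holds for complete preorders exactly when $Z$ satisfies (iv).

Completeness is essential for the connected case. Suppose that $x_0\in Z$ has no compact neighbourhood, and take $c\in Z$ and $0<r<d(c,x_0)$. The closed set $Z_0=\{x:d(x,x_0)\le r\}\cup\{c\}$ is neither connected nor locally compact. Let $f$ be given by Lemma \ref{ex1} on $G=[0,1]\times Z_0$. Then \eqref{R} is a closed family of preorders on $Z$ for which the conclusion of Theorem \ref{Levin} fails.
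\end{remark}

\section{An equivalence result for Nash games}\label{nash}

Consider finitely many players. Player $i$ has a strategy set $C_i$, a constraint correspondence $K_i:C_{-i}\tos C_i$, where $C_{-i}=\prod_{j\ne i}C_j$, and a payoff $\theta_i:\gra(K_i)\to\R$. A \emph{generalized Nash equilibrium} is a profile $\hat x$ such that $\hat x_i$ maximizes $\theta_i(\hat x_{-i},\cdot)$ on $K_i(\hat x_{-i})$, for every $i$.

In \cite[Section 5]{Cotrina}, games with pseudo-continuous payoffs are reduced to continuous games. Equilibria, however, depend only on comparisons between unilateral deviations. Call two payoff profiles \emph{ordinally equivalent} if, for all $i$ and $x_{-i}$, they order $K_i(x_{-i})$ in the same way. Such profiles have the same best responses and the same equilibria, and quasi-concavity in $x_i$ passes from one to the other. The next result identifies the games that admit a continuous version, with no compactness assumption.

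\begin{theorem}
For each $i$, let $C_i$ be a convex subset of a topological vector space, separable and metrizable in its relative topology, and let $K_i$ be lower hemicontinuous with non-empty convex values. Then $(\theta_i)$ is ordinally equivalent to a profile of continuous payoffs if, and only if, each $\theta_i$ is pseudo-continuous over $C_{-i}$.
\end{theorem}
\begin{proof}
The first condition says that each $\theta_i$ is representable over $C_{-i}$, so it implies the second. For the converse, note that $C_{-i}$ is metrizable, $C_i$ is second countable, and the projection $\gra(K_i)\to C_{-i}$ is open with connected fibres. Corollary \ref{conn}(ii) then gives a continuous function representing $\theta_i$.
\end{proof}

\end{document}
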